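# Accuracy per State Change: Asymptotically Sharp Limits for Mergeable Set Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

SetSketch interpolates between MinHash and HyperLogLog, and it records large sets quickly because almost all insertions leave its state untouched. This work determines how accurate a sketch can be for a given number of state changes. The lower bounds cover every sketch with idempotent and commutative insertions over an unbounded universe, whatever its memory, hash functions, or estimator bias. Counting up to $n$ distinct elements with relative mean squared error $v$ requires $(6/\pi^2-o(1))\ln(vn)/v$ expected state changes as $v\to0$ and $vn\to\infty$. A bit array with ideal hashing attains this constant. For the intersection size of two large sets with nearly known cardinalities, the bottom-$k$ sketch is asymptotically optimal, provided that the intersection is large enough to be sampled and both differences are a constant fraction of the larger set. At low similarity, no mergeable sketch attains both optima.

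## 1 Introduction

A set sketch replaces a large set by a summary from which sizes and overlaps can be estimated. Sketches are usually compared by their accuracy per bit of memory. We compare them by their accuracy per modification, which involves the following properties.

**Mergeability:** The state depends only on the set of inserted elements, and not on their order or multiplicity. This is our only structural assumption.

**State changes:** An insertion that alters the state causes a write, and a message if the sketch is replicated. In common sketches the $j$-th distinct element does so with probability about $R/j$ for large $j$. We call $R$ the *update rate*.

**Cardinality estimation:** The size of a set is estimated from its state. We measure the relative mean squared error (MSE).

**Joint estimation:** The overlap of two sets is estimated from both states. Once the cardinalities are known, the intersection size determines the Jaccard similarity $J$ and the other usual joint quantities.

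### 1.1 Motivation and Contributions

Ertl's SetSketch [7] aims at the joint accuracy of MinHash together with the economy of HyperLogLog. Lowering its base improves joint estimates, but its registers are then rewritten more often. We ask how far any other mergeable sketch could improve on this exchange.

For cardinality estimation, we prove that a state change yields at most $\pi^2/6$ units of Fisher information, integrated over the logarithm of the cardinality (Theorem 1). The inequality has no error term. For small errors and wide cardinality ranges, the best possible product of update rate and relative MSE is therefore $6/\pi^2\approx0.608$ (Theorem 2). SetSketch achieves about $0.779$ with base $2$, and $1$ in its MinHash limit.

For joint estimation with nearly known cardinalities, we determine the optimal MSE in the asymptotic regime of Section 3.2, where the differences are large and the intersection is not too small (Theorem 3). For sets of equal size, it is half that of MinHash at low similarity.

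Finally, a sketch that is asymptotically optimal for joint estimation at low similarity and equal sizes counts no better than MinHash (Theorem 4). In this sense, part of the gap addressed by SetSketch cannot be closed.

The lower bounds are the new results. The sketches that attain them are known in substance, and we include short analyses to match our error criterion.

### 1.2 SetSketch

SetSketch keeps $m$ maxima of hash values that are rounded on a logarithmic grid with base $b>1$. It corresponds to MinHash [4] as $b\to1$ and is close to HyperLogLog [8] for $b=2$. Its insertion algorithm tracks a lower bound on the registers to dismiss irrelevant elements quickly, and charges the cost of this tracking to register updates.

### 1.3 Bit Arrays

Probabilistic counting [9] records which of a sequence of geometrically shrinking cells have been hit. Pettie and Wang [16] introduced the averaging of Fisher information over logarithmic scales and found the constant $\pi^2/6$ for this sketch. They proved that its ratio of entropy to information is optimal within the subclass of *linearizable* sketches. This is the closest precursor of Theorem 1. Jiang, Wang, and Yao [12] treat the same subclass under a fixed memory capacity. Our bound concerns a different resource and does not require linearizability.

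### 1.4 Bottom-k

The bottom-$k$ sketch stores the $k$ smallest hash values [4]. It counts with relative variance about $1/k$ [2]. Li and Church [14] showed how known cardinalities improve intersection estimates from such samples. The variance in Theorem 3 is the large-universe form of theirs.

### 1.5 Further Related Work

Jayaram, Woodruff, and Zhou [11] study state changes for frequency moments and heavy hitters. Pagh, Stöckel, and Woodruff [15] prove memory lower bounds for intersection estimation. We know of no earlier sharp bound on the state changes of general mergeable sketches.

Martingale estimators [6, 17, 18] exploit the insertion order and achieve a product of $1/2$. Theorem 2 therefore fails without mergeability.

Our proof uses an equation of the form $\partial Y=LY-Y^2$, which is familiar from branching processes [13] and stochastic control [1]. Lemma 4 is modeled on the extremal role of the exponential law among lifetimes of monotone systems [3, 5]. We prove the statements we need directly.

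## 2 Methodology

A sketch assigns a state $S(A)$ to every finite subset $A$ of an infinite universe. It may depend on a random seed, which estimators can read. Guarantees hold for fixed inputs, in expectation over the seed. We write $A+x$ for $A\cup\{x\}$.

The sketch is *mergeable* if, for every seed,

$$S(A)=S(B)\ \Longrightarrow\ S(A\cup C)=S(B\cup C).\tag{1}$$

This holds whenever insertion is idempotent and commutative, because $S(A\cup C)$ is then obtained from $S(A)$ by inserting $C$. The sketch has *update rate at most $R$* if

$$\Pr\big(S(A+x)\ne S(A)\big)\le \frac{R}{|A|+1}\qquad\text{for all }A,x.$$

### 2.1 Random Insertions

Fix the seed and a finite set $\Omega$. Each $x\in\Omega$ is drawn at the times of an independent Poisson process of rate $w_x>0$. Let $A_t$ be the set drawn by time $t$. For functions on $2^\Omega$, define

$$\Delta_xf(A)=f(A+x)-f(A),\qquad L=\sum_xw_x\Delta_x,\qquad P_sf(A)=\mathbb E f(A\cup A_s).$$

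Then $\partial_sP_s=LP_s$ and $\Delta_xP_s=P_s\Delta_x$. With

$$\mathcal E_t(g)=\int_0^t\mathbb E\big[(P_{t-\tau}g)(A_\tau)^2\big]\,d\tau,$$

we have

$$\frac{d}{dt}\mathbb Ef(A_t)=\sum_xw_x\,\mathbb E\Delta_xf(A_t),\qquad \operatorname{Var}f(A_t)=\sum_xw_x\,\mathcal E_t(\Delta_xf).\tag{2}$$

The second identity follows by differentiating $\mathbb E[(P_{t-\tau}f)(A_\tau)^2]$ in $\tau$ and using $L(\phi^2)-2\phi L\phi=\sum_xw_x(\Delta_x\phi)^2$.

If the possible states have probabilities $p_i(t)$, the Fisher information about $t$ is $I(t)=\sum_i p_i'(t)^2/p_i(t)$. The *score* at a fixed time $t$ is the function that equals $p_i'(t)/p_i(t)$ on state $i$. When $f$ is the score, both quantities in (2) equal $I(t)$.

### 2.2 Lifetimes

Let

$$D_x=\{A\subseteq\Omega:S(A+x)\ne S(A)\}.$$

By (1), $D_x$ is a *down-set*, meaning that it is closed under taking subsets. It does not contain $\Omega$. If $f$ is a function of the state, then $\Delta_xf$ vanishes outside $D_x$.

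Let $T_x$ be the time at which $A_t$ leaves $D_x$, and put $F_x(t)=\Pr(A_t\in D_x)$. The expected total number of state changes is

$$W=\int_0^\infty\sum_xw_xF_x(t)\,dt=\sum_xw_x\,\mathbb ET_x.\tag{3}$$

### 2.3 From Errors to Information

To use guarantees for fixed sets, we take $w_x=1/|\Omega|$ and choose $|\Omega|$ sufficiently large after all other parameters. Repeated draws then have arbitrarily small probability at the times considered. We will clip all estimators to bounded intervals, so repetitions have an arbitrarily small effect on the MSE.

Let $\mathbb E_0$ denote expectation over the seed. An update rate of at most $R$ gives

$$\mathbb E_0\sum_xw_xF_x(t)\le\mathbb E\frac{R}{|A_t|+1}\le\frac Rt,\tag{4}$$

because the middle term tends to $R(1-e^{-t})/t$ as $|\Omega|\to\infty$.

We also use the van Trees inequality [10]. Consider a finite family of positive, smooth probabilities with parameter $\xi\in[\xi_0-\eta,\xi_0+\eta]$ and Fisher information $I(\xi)$. Under the prior density

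$$\rho(\xi)=\eta^{-1}\cos^2\frac{\pi(\xi-\xi_0)}{2\eta},$$

every estimator has average MSE at least $(\int\rho I+\pi^2/\eta^2)^{-1}$. Apply this to each seed and use Jensen's inequality. If the MSE is at most $\sigma^2$ throughout the interval, we obtain

$$\int\rho(\xi)\,\mathbb E_0I(\xi)\,d\xi\ge\frac1{\sigma^2}-\frac{\pi^2}{\eta^2}.\tag{5}$$

## 3 Estimation

We first treat the two estimation tasks separately and then together. The lemmas are proved in Appendix A. All upper bounds assume ideal hash functions.

### 3.1 Cardinality Estimation

**Theorem 1.** *For every map $S$ satisfying (1) on a finite set $\Omega$, and for all rates $w_x>0$,*

$$\int_0^\infty t\,I(t)\,dt\le\frac{\pi^2}{6}\,W.$$

*Equality holds if $S$ records which blocks of a partition of $\Omega$ have been hit.*

The left side is the information about $\ln t$, integrated over $\ln t$. The proof charges this information to individual elements and shows that an exponential lifetime carries the largest charge relative to its mean.

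*Proof.* For a down-set $D$ with $\Omega\notin D$ and for $\varepsilon>0$, let $y(A,u)$ solve

$$\partial_uy=Ly+\frac{y(1-y)}u\quad(u\ge\varepsilon),\qquad y(\cdot,\varepsilon)=\mathbf 1_D.\tag{6}$$

Write $y_x^\varepsilon$ for the solution with $D=D_x$. Fix $t$ and let $f$ be the score. Since $\Delta_xf$ vanishes outside $D_x$, Lemma 3 gives

$$\big(\mathbb E\Delta_xf(A_t)\big)^2\le\frac{y_x^\varepsilon(\emptyset,t+\varepsilon)}{t+\varepsilon}\Big(\mathcal E_t(\Delta_xf)+\varepsilon\,\mathbb E\big[\Delta_xf(A_t)^2\big]\Big).$$

By (2) and the Cauchy–Schwarz inequality,

$$I(t)^2\le\frac{I(t)+O(\varepsilon)}{t+\varepsilon}\sum_xw_x\,y_x^\varepsilon(\emptyset,t+\varepsilon).$$

Hence $tI(t)\le\liminf_{\varepsilon\to0}\sum_xw_xy_x^\varepsilon(\emptyset,t+\varepsilon)$. Lemma 4 states that, for every $\varepsilon$,

$$\int_\varepsilon^\infty y_x^\varepsilon(\emptyset,u)\,du\le\frac{\pi^2}6\,\mathbb ET_x.$$

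Fatou's lemma and (3) now prove the inequality.

For a partition, the blocks are independent. A block of total rate $w$ causes one state change and has information $w^2/(e^{wt}-1)$. It contributes exactly $\pi^2/6$ to the integral. ∎

**Theorem 2.** *Let $v\to0$ and $vn\to\infty$. Suppose a mergeable sketch has relative MSE at most $v$ on all nonempty sets of size at most $n$. Suppose also that every sequence of $n$ distinct elements causes at most $W_n$ expected state changes. Then*

$$W_n\ge\Big(\frac6{\pi^2}-o(1)\Big)\frac{\ln(vn)}v.$$

*There are mergeable sketches that attain this bound up to a factor $1+o(1)$.*

*Proof.* Put $\Lambda=\ln(vn)$. For $t_0\in[\Lambda/v,\,n/\Lambda]$, let $\rho_{t_0}$ be the prior with center $t_0$ and half-width $v^{1/3}t_0$. Lemma 5 gives, uniformly in $t_0$,

$$\int\rho_{t_0}(t)\,t^2\,\mathbb E_0I(t)\,dt\ge\frac{1-o(1)}v.$$

Integrate this against $dt_0/t_0$. By scaling, $\int_0^\infty\rho_{t_0}(t)\,dt_0/t_0=1/t$, and therefore

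$$\int_0^{2n/\Lambda}t\,\mathbb E_0I(t)\,dt\ge(1-o(1))\frac{\Lambda-2\ln\Lambda}v.\tag{7}$$

Add to $\Omega$ an extra element of rate $1/n$ that sends the sketch to a new absorbing state. This preserves (1). The old state probabilities are multiplied by $e^{-t/n}$. Since $\sum_ip_i'=0$, the new information is at least $e^{-t/n}I(t)$.

The number of draws before absorption has mean $n$ and is independent of their values. Because every $D_x$ is a down-set, the probability that the $j$-th draw changes the state is nonincreasing in $j$. The expected number of changes is thus concave in the number of draws. By Jensen's inequality, the modified sketch makes at most $W_n+1$ changes in expectation.

Theorem 1 now bounds the left side of (7) by $e^{2/\Lambda}(\pi^2/6)(W_n+1)$, which proves the lower bound.

For the upper bound, Lemma 6 provides relative MSE at most $v$ with update rate $R=(6/\pi^2+o(1))/v$. This sketch has $W_n\le\sum_{j\le n}\min(1,R/j)\le R(1+\ln(n/R))$. ∎

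### 3.2 Joint Estimation

Let $\alpha$, $\beta$, and $\gamma$ be nominal values of $|U\setminus V|$, $|V\setminus U|$, and $|U\cap V|$, and put $n=\alpha+\gamma$. We consider the regime

$$\alpha\ge\beta\ge c_0n,\qquad R\le\sqrt n,\qquad z:=\gamma R/n\to\infty,\tag{8}$$

where $c_0>0$ is fixed. It includes both constant and vanishing similarities.

Put $\eta=\gamma z^{-1/3}$. Let $\mathcal F$ be the family of pairs $(U,V)$ with

$$\big||U|-n\big|\le n^{2/3},\qquad\big||V|-\beta-\gamma\big|\le n^{2/3},\qquad\big||U\cap V|-\gamma\big|\le2\eta.$$

Estimators may depend on the nominal values, so both cardinalities are nearly known.

**Theorem 3.** *In regime (8), the smallest worst-case MSE for $|U\cap V|$ on $\mathcal F$, over all mergeable sketches of update rate at most $R$, is $(1+o(1))\sigma_0^2$, where*

$$\sigma_0^2=\frac nR\Big(\frac1\alpha+\frac1\beta+\frac1\gamma\Big)^{-1}.$$

*It is attained by the bottom-$\lfloor R\rfloor$ sketch. The lower bound holds even if the estimator sees all of $V$.*

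*Proof.* Take independent samples as in Section 2.1 with durations

$$\alpha'=n-\gamma',\qquad\beta'=\beta+\gamma-\gamma',\qquad\gamma'\in[\gamma-\eta,\gamma+\eta].$$

Put the first sample into $U$, the second into $V$, and the third into both. Let $I_\cap(\gamma')$ be the information about $\gamma'$ in the estimator's input. By Lemma 7,

$$I_\cap(\gamma')\le\sum_xw_xF_x(n)\left[\Big(\frac1{\alpha'}+\frac1{\gamma'}\Big)F_x(\beta')+\frac1{\beta'}\right].\tag{9}$$

If $V$ is fully observed, the same holds with $F_x(\beta')$ replaced by $1$.

In both cases, (4) gives $\mathbb E_0I_\cap\le(1+o(1))/\sigma_0^2$. By Lemma 8, an MSE of at most $C\sigma_0^2$ requires average information at least $(1-o(1))/(C\sigma_0^2)$. No constant $C<1$ is therefore possible. Lemma 9 gives the upper bound. ∎

### 3.3 Simultaneous Estimation

The factor $F_x(n)F_x(\beta')$ in (9) rewards elements that matter to both sketches at the same time. This favors nearly deterministic lifetimes, whereas the bit arrays in Theorem 1 have exponential ones.

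**Theorem 4.** *Assume (8) with $\alpha=\beta$ and $\gamma/n\to0$. Let $c_1>0$ and $0<c_2\le1$ be constants. Suppose a mergeable sketch of update rate at most $R$ has*

- *relative MSE at most $1/(c_1R)$ on all nonempty sets of size at most $4n$, and*
- *an intersection estimator, using only the two states, with MSE at most $\sigma_0^2/c_2$ on $\mathcal F$.*

*Then*

$$c_1\le\big(1+\sqrt{1-c_2}\big)^2.$$

As $c_2\to1$, the bound tends to $1$, and bottom-$k$ approaches $c_1=c_2=1$. Conversely, $c_1$ can approach $\pi^2/6$ only if $c_2<0.921$.

*Proof.* Put $s=\beta-\eta=(1-o(1))n$ and abbreviate $F_x=F_x(s)$. Both $F_x(n)$ and $F_x(\beta')$ are at most $F_x$. Combining (4), (9), and Lemma 8 yields

$$(c_2-o(1))\frac R{n\gamma}\le\frac{1+o(1)}\gamma\,\mathbb E_0\sum_xw_xF_x^2+O\Big(\frac R{n^2}\Big).$$

Multiply by $\gamma$ and compare with (4) at time $s$. This gives

$$\mathbb E_0\sum_xw_xF_x(1-F_x)\le(1-c_2+o(1))\frac Rn.\tag{10}$$

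Now let $t>s$, and discard elements with empty $D_x$. If $g$ vanishes outside $D_x$, so does $P_{t-\tau}g$. The Cauchy–Schwarz inequality gives

$$\big(\mathbb Eg(A_t)\big)^2\le F_x(\tau)\,\mathbb E\big[(P_{t-\tau}g)(A_\tau)^2\big].$$

Using $F_x(\tau)\le1$ before time $s$ and $F_x(\tau)\le F_x$ afterwards, we get

$$\mathcal E_t(g)\ge\big(\mathbb Eg(A_t)\big)^2\Big(s+\frac{t-s}{F_x}\Big).$$

Apply this to the differences of the score. By (2) and the Cauchy–Schwarz inequality,

$$I(t)\le\sum_x\frac{w_xF_x}{sF_x+t-s}\le\sum_xw_x\left[\frac{F_x}t+\frac{s\,F_x(1-F_x)}{t(t-s)}\right].$$

For fixed $r\in(0,1]$ and $t=(1+r+o(1))n$, equations (4) and (10) imply

$$t^2\,\mathbb E_0I(t)\le(1+r)\Big(1+\frac{1-c_2}r\Big)R+o(R).$$

By Lemma 5 with $t_0=(1+r)n$, an average of the left side over such $t$ is at least $(c_1-o(1))R$. Letting $r\to\sqrt{1-c_2}$ completes the proof. ∎

## 4 Comparison

We compare these limits with the estimators of [7], using the large-$m$ approximations derived there for $b\le2$.

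By Section 3.2 of [7], the $j$-th element raises a given register with probability approximately $-\log_b(1-(1-1/b)/j)$. The update rate is therefore $R\approx m(1-1/b)/\ln b$. Multiplying by the relative variance from Section 3.1 of [7] gives

$$Rv\approx1+\frac1b-\frac{1-1/b}{\ln b}.$$

For known, equal cardinalities, the substitution $J=\gamma/(2n-\gamma)$ turns Theorem 3 into the optimal product

$$R\cdot\operatorname{MSE}(\hat J)\approx\frac{J(1-J)(1+J)^3}{2(1+3J)}.$$

The Fisher information computed in [7] gives, for SetSketch's joint estimator,

$$R\cdot\operatorname{MSE}(\hat J)\approx\frac{2p(1-2p)\,b^{-2p}\ln b}{1-1/b},\qquad p=-\log_b\Big(1-\frac{(1-J)(b-1)}{2b}\Big).$$

The table shows the resulting ratios to the optimum. Each entry is the largest factor by which a mergeable sketch with the same update rate can asymptotically reduce the MSE.

| SetSketch | Cardinality | $J=0.01$ | $J=0.1$ | $J=0.5$ | $J=0.9$ |
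|---|---|---|---|---|---|
| $b\to1$ | 1.64 | 2.00 | 1.95 | 1.48 | 1.08 |
| $b=2$ | 1.28 | 23.4 | 3.52 | 1.49 | 1.07 |

Both joint products are asymptotic to $1-J$ as $J\to1$. At high similarity, Ertl's joint estimator is thus nearly optimal per state change for all these bases.

## 5 Conclusion

We have found the optimal asymptotic accuracy per state change of mergeable sketches, for cardinalities and, in regime (8), for intersections with nearly known cardinalities. Bit arrays attain the first limit and bottom-$k$ sketches the second. At low similarity, no mergeable sketch attains both. The exact trade-off between the two remains open, as does the sharp joint constant when the cardinalities must also be estimated.

## A Proofs

**Lemma 1.** *For $y\in(0,1]$, define $\lambda\ge0$ by $y=\lambda/(e^\lambda-1)$. Put*

$$h(y)=\lambda y,\qquad\psi(y)=\frac1{1-e^{-\lambda}}-\frac1\lambda=1-\frac{1-y}\lambda,$$

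*with the limiting values $h(0)=0$ and $\psi(1)=1/2$. Then $\psi\in[1/2,1]$, the function $h(y)+y^2$ is concave on $[0,1]$, and*

$$h'=\lambda-\frac1\psi,\qquad y(1-y)\,h'=\Big(2-y-\frac1\psi\Big)h,\qquad\int_0^1\frac{dy}{\psi(y)}=\frac{\pi^2}6.$$

*Proof.* We have $d\psi/d\lambda=\lambda^{-2}-(2\sinh(\lambda/2))^{-2}>0$, so $\psi$ increases with $\lambda$ from $1/2$ to $1$.

Direct differentiation gives $dy/d\lambda=-y\psi$. This proves the first identity and turns the integral into $\int_0^\infty\lambda/(e^\lambda-1)\,d\lambda=\pi^2/6$. After division by $y$, the second identity reduces to $\lambda\psi=\lambda+y-1$.

Finally, $h'+2y=\lambda\coth(\lambda/2)-1/\psi$ increases with $\lambda$ and hence decreases with $y$. ∎

In the next three lemmas, $D$ is a down-set with $\Omega\notin D$.

We use the following *positivity principle*. If $d(\cdot,\varepsilon)\ge0$ and $\partial_ud\ge Ld+cd$, where $c(A,u)$ is continuous in $u$, then $d\ge0$. To see this, use downward induction on $A$. Once $d\ge0$ on proper supersets, we have $\partial_ud(A)\ge(c-\sum_{x\notin A}w_x)\,d(A)$, and an integrating factor gives $d(A)\ge0$.

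**Lemma 2.** *Equation (6) has a solution for all $u\ge\varepsilon$ with values in $[0,1]$. It is positive on $D$, zero outside $D$, and nonincreasing in $A$. It decays exponentially as $u\to\infty$.*

*Proof.* The equation is a finite system with a smooth right side. The positivity principle, applied to the difference of two solutions, shows that their order is preserved. The constants $0$ and $1$ are solutions, which gives the bounds and global existence.

The function $A\mapsto y(A+x,u)$ solves the same equation with smaller initial values. This gives monotonicity.

The equations outside $D$ form a closed system with zero initial values, so $y=0$ there. On $D$, positivity follows from $\partial_uy\ge-(\sum_xw_x)y$.

Finally, $\partial_u(y/u)=L(y/u)-(y/u)^2$. The positivity principle gives $y/u\le\varepsilon^{-1}P_{u-\varepsilon}\mathbf 1_D$, which decays exponentially because $\Omega\notin D$. ∎

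**Lemma 3.** *If $g$ vanishes outside $D$, then*

$$\big(\mathbb Eg(A_t)\big)^2\le\frac{y(\emptyset,t+\varepsilon)}{t+\varepsilon}\Big(\mathcal E_t(g)+\varepsilon\,\mathbb E\big[g(A_t)^2\big]\Big).$$

*Proof.* We may assume that $D$ is nonempty, so that $\emptyset\in D$. Set $G(\cdot,s)=P_sg$ and $Y(\cdot,s)=y(\cdot,s+\varepsilon)/(s+\varepsilon)$. Both vanish outside $D$, and

$$\partial_sG=LG,\qquad\partial_sY=LY-Y^2.$$

Define $Q=G^2/Y$ on $D$ and $Q=0$ elsewhere. Fix $A\in D$ and $s$, and put $c=G(A,s)/Y(A,s)$. The inequality $Q\ge2cG-c^2Y$ holds at every set, with equality at $A$. Hence, at $A$,

$$\partial_sQ=2c\,LG-c^2LY+G^2\le LQ+G^2.$$

Outside $D$, both sides vanish. It follows that

$$\frac d{d\tau}\mathbb EQ(A_\tau,t-\tau)\ge-\mathbb E\big[G(A_\tau,t-\tau)^2\big].$$

Integration over $[0,t]$ gives $Q(\emptyset,t)\le\mathcal E_t(g)+\varepsilon\,\mathbb E[g(A_t)^2]$, which is the claim. ∎

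**Lemma 4.** *If $T$ is the time at which $A_t$ leaves $D$, then*

$$\int_\varepsilon^\infty y(\emptyset,u)\,du\le\frac{\pi^2}6\,\mathbb ET.$$

*Proof.* Put $\delta_x=-\Delta_xy$ and $\kappa=-uLy=u\sum_xw_x\delta_x$. By Lemma 2, $0\le\delta_x\le y$. We first prove

$$\kappa\ge h(y).\tag{11}$$

Outside $D$, both sides vanish. On $D$, equation (6) and the identity $L(y^2)=2yLy+\sum_xw_x\delta_x^2$ give

$$(\partial_u-L)\kappa=\frac{2(1-y)\kappa}u+\sum_xw_x\delta_x^2,$$

$$(\partial_u-L)h(y)=\frac{y(1-y)h'(y)}u+\sum_xw_x\big[h(y)-h(y-\delta_x)-h'(y)\delta_x\big].$$

By Lemma 1, the function

$$\delta\mapsto h(y)-h(y-\delta)-h'(y)\delta-\delta^2$$

is convex on $[0,y]$. Its values at the endpoints are $0$ and $y(1/\psi-y)$. It is therefore at most $\delta(1/\psi-y)$. Subtracting the two equations and using Lemma 1 again, we find

$$
\begin{aligned}
u(\partial_u-L)\big(\kappa-h(y)\big)
&\ge\Big(2-y-\frac1\psi\Big)\kappa-y(1-y)h'(y)\\
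&=\Big(2-y-\frac1\psi\Big)\big(\kappa-h(y)\big).
\end{aligned}
$$

At $u=\varepsilon$ we have $h(y)=0\le\kappa$. The positivity principle proves (11).

Since $h(y)(1-\psi)=y(1-y)$, inequality (11) implies

$$-u\,\partial_uy=\kappa-y(1-y)\ge\psi\kappa,\qquad\text{that is,}\qquad-Ly\le-\frac{\partial_uy}{\psi(y)}.$$

Let $Z(A)=\int_\varepsilon^\infty y(A,u)\,du$. For $A\in D$, the value $y(A,u)$ runs from $1$ to $0$, so

$$-LZ(A)\le\int_0^1\frac{dy}{\psi(y)}=\frac{\pi^2}6.$$

As $Z$ vanishes outside $D$, Dynkin's formula gives

$$Z(\emptyset)=\mathbb E\int_0^T(-LZ)(A_t)\,dt\le\frac{\pi^2}6\,\mathbb ET.\qquad∎$$

**Lemma 5.** *Let $v\to0$ and $vt_0\to\infty$. Suppose the relative MSE is at most $v$ on all nonempty sets of size at most $2t_0$. Then the prior with center $t_0$ and half-width $\eta=v^{1/3}t_0$ satisfies*

$$\int\rho(t)\,t^2\,\mathbb E_0I(t)\,dt\ge\frac{1-o(1)}v.$$

*Proof.* Use the estimator to estimate $t$, and clip it to the support of the prior. Clipping cannot increase its error.

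The number $N$ of draws is Poisson with mean $t$. By Chebyshev's inequality, the event $N\notin[1,2t_0]$ has probability $O(1/t_0)$. It contributes $O(t_0)=o(vt_0^2)$ to the MSE. On its complement, the error has $L^2$ norm at most

$$\sqrt{v\,\mathbb EN^2}+\sqrt t=(1+o(1))\sqrt v\,t_0.$$

Now apply (5), using $\eta^{-2}=o(1/(vt_0^2))$ and $t=(1+o(1))t_0$. ∎

**Lemma 6.** *As $m\to\infty$, there is a mergeable sketch with update rate at most $(1+o(1))m$ and relative MSE at most $(6/\pi^2+o(1))/m$, uniformly over nonempty sets.*

*Proof.* For $j\in\mathbb Z$, put $\omega_j=e^{-j/m}$. Each element sets bit $j$ independently with probability $1-e^{-\omega_j}$. For a nonempty set, almost surely only finitely many bits with $j<0$ are unset and only finitely many with $j\ge0$ are set. In addition, keep $\ell=\lceil m^{2/3}\rceil$ independent minima of standard exponential hash values.

For $i\ge2$, the $i$-th element changes a bit with probability at most

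$$\sum_j\omega_je^{-(i-1)\omega_j}\le\frac{m+1}{i-1},$$

by comparison of a unimodal sum with its integral. It changes a minimum with probability at most $\ell/i$. Since probabilities are also at most $1$, the update rate is at most $m+2+\ell$.

For a set of size $N$, let $\nu$ be the reciprocal of the average minimum, and put $\theta=N/\nu-1$. Then $1+\theta$ is an average of $\ell$ standard exponential variables. The moments of the gamma distribution give $\mathbb E\theta^8=O(\ell^{-4})$ and $\mathbb E(1+\theta)^{-4}=O(1)$.

Let $\lambda_j=\nu\omega_j$, and let $Z_j$ indicate that bit $j$ is unset. Define

$$M=\sum_j\frac{\lambda_j^2}{e^{\lambda_j}-1}=\frac{\pi^2}6m+O(1),\qquad\hat\theta=\frac1M\sum_j\frac{\lambda_j\,(e^{-\lambda_j}-Z_j)}{1-e^{-\lambda_j}}.$$

Given $\nu$, the $Z_j$ are independent with means $e^{-(1+\theta)\lambda_j}$. For $|\theta|\le1/2$, Taylor expansion gives

$$\mathbb E(\hat\theta\mid\nu)=\theta+O(\theta^2),\qquad\operatorname{Var}(\hat\theta\mid\nu)=\frac{1+O(|\theta|)}M.$$

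Both remainders are controlled by $\sum_j\lambda_j(1+\lambda_j)^2e^{-\lambda_j/2}=O(m)$.

Clip $\hat\theta$ to $[-1/2,1/2]$ and output $\nu(1+\hat\theta)$. The relative error is $(\hat\theta-\theta)/(1+\theta)$. For $|\theta|\le1/2$, its conditional mean square is at most $(1+O(|\theta|))/M+O(\theta^4)$. Otherwise its square is at most $16\theta^4/(1+\theta)^2$. Taking expectations and using $\ell^{-2}=o(1/m)$ proves the claim. ∎

**Lemma 7.** *Inequality (9) holds for the observation $(S(U),S(V))$. With $F_x(\beta')$ replaced by $1$, it holds for $(S(U),V)$.*

*Proof.* We drop the primes. Let $N_x^\alpha$, $N_x^\beta$, and $N_x^\gamma$ count the draws of $x$ in the three samples. They are independent Poisson variables with means $\alpha w_x$, $\beta w_x$, and $\gamma w_x$. Let $B\subseteq V$ be the set drawn in the second sample.

A Poisson variable $N$ with mean $\mu$ satisfies

$$\partial_\mu\mathbb E\phi(N)=\mathbb E[\phi(N+1)-\phi(N)],\qquad\mathbb E[N\phi(N)]=\mu\,\mathbb E\phi(N+1).\tag{12}$$

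For a function $f(U,V)$ of the observation, put

$$g_x^+=f(U+x,V+x)-f(U+x,V),\qquad g_x^-=f(U,V+x)-f(U,V).$$

Increasing $\gamma$ decreases $\alpha$ and $\beta$ at the same rate. Hence (12) gives

$$\frac d{d\gamma}\mathbb Ef=\sum_xw_x\,\mathbb E(g_x^+-g_x^-).$$

If $U\notin D_x$, then $g_x^+=g_x^-$. If $V$ is sketched and $B\notin D_x$, then $g_x^+=0$. Therefore

$$\frac d{d\gamma}\mathbb Ef=\sum_xw_x\,\mathbb E\Big[\mathbf 1_{D_x}(U)\big(\mathbf 1_{D_x}(B)\,g_x^+-g_x^-\big)\Big].$$

Put $M_x=N_x^\alpha+N_x^\gamma$. Let $U^{-x}$ be the set left from the draws of $U$ after removing one draw of $x$, if there is one. By (12), the last expression equals $\mathbb E[f\,\Xi]$, where

$$\Xi=\sum_x\mathbf 1_{D_x}(U^{-x})\,\mathbf 1_{D_x}(B)\Big(\frac{N_x^\gamma}\gamma-\frac{N_x^\alpha}\alpha\Big)-\sum_x\mathbf 1_{D_x}(U)\Big(\frac{N_x^\beta}\beta-w_x\Big).$$

Condition on all $M_x$ and $N_x^\beta$. This fixes the indicators and the second sum. The $N_x^\gamma$ are then independent binomial variables with $M_x$ trials and success probability $\gamma/n$. The brackets in the first sum are thus independent and centered, with variances $M_x/(\alpha\gamma)$.

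The brackets in the second sum are independent of each other and of $U$. They are centered, with variances $w_x/\beta$. Using (12), the independence of $U$ and $B$, and $n/(\alpha\gamma)=1/\alpha+1/\gamma$, we obtain $\mathbb E\Xi=0$ and

$$\mathbb E\Xi^2=\sum_xw_xF_x(n)\left[\Big(\frac1\alpha+\frac1\gamma\Big)F_x(\beta)+\frac1\beta\right].$$

Taking $f$ to be the score, the Cauchy–Schwarz inequality gives $I_\cap\le\mathbb E\Xi^2$. If $V$ is fully observed, omit the factor $\mathbf 1_{D_x}(B)$ throughout. ∎

**Lemma 8.** *Assume (8), and suppose an estimator has MSE at most $C\sigma_0^2$ on $\mathcal F$ for a constant $C>0$. Then the prior with center $\gamma$ and half-width $\eta$ satisfies*

$$\int\rho\,\mathbb E_0I_\cap\ge\frac{1-o(1)}{C\sigma_0^2}.$$

*Proof.* In regime (8), $\sigma_0^2=\Theta(n\gamma/R)=\Theta(\gamma^2/z)$. Thus $\gamma=o(\sigma_0^2)$ and $\sigma_0=o(\eta)$.

Use the estimator to estimate $\gamma'$, clipped to the support of the prior. Its squared error is then at most $4\eta^2$.

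By Poisson tail bounds, the cardinality conditions of $\mathcal F$ fail with probability $e^{-\Omega(n^{1/3})}$. By Chebyshev's inequality, the intersection condition fails with probability $O(\gamma/\eta^2)$. These events contribute $o(\sigma_0^2)$ to the MSE.

On their complement, the error has $L^2$ norm at most $\sqrt C\sigma_0+\sqrt{\gamma'}=(\sqrt C+o(1))\sigma_0$. The claim follows from (5). ∎

**Lemma 9.** *In regime (8), the bottom-$k$ sketch with $k=\lfloor R\rfloor$ has update rate at most $R$ and admits an estimator with MSE at most $(1+o(1))\sigma_0^2$ on $\mathcal F$.*

*Proof.* With uniform hash values in $(0,1)$, the $j$-th element changes the state with probability $\min(1,k/j)$.

Put $p=(k-k^{2/3})/n$. Each set has at most $n+n^{2/3}$ elements, and $n\ge k^2$. Its expected number of hash values below $p$ is therefore at most $k-k^{2/3}+k^{1/3}$. By a Chernoff bound, both sketches contain all such values except with probability $e^{-\Omega(k^{1/3})}$.

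Outside this exceptional event, the sketches reveal the numbers $X_1$, $X_2$, and $X_3$ of values below $p$ in $U\setminus V$, $V\setminus U$, and $U\cap V$. These are independent binomial variables. The three estimates

$$n-X_1/p,\qquad\beta+\gamma-X_2/p,\qquad X_3/p$$

have variances at most $(1+o(1))$ times $\alpha/p$, $\beta/p$, and $\gamma/p$, respectively. Average them with weights proportional to $1/\alpha$, $1/\beta$, and $1/\gamma$. The resulting variance is at most $(1+o(1))\sigma_0^2$.

The first two estimates have bias at most $n^{2/3}$ and weight $O(\gamma/n)$, and the third is unbiased. The squared bias is thus $O(\gamma^2n^{-2/3})=o(\sigma_0^2)$.

Finally, clip the result to $[\gamma-2\eta,\gamma+2\eta]$. The exceptional event then contributes $O(\gamma^2)e^{-\Omega(k^{1/3})}=o(\sigma_0^2)$. ∎
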